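# Herded Gibbs Sampling from Spanning Tree Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** On fully connected models, herded Gibbs converges at rate $O(1/T)$, with a constant that is exponential in the number $N$ of variables. We ask whether it can be slower than ordinary Gibbs before this rate takes effect. The answer depends on the initial weights. For every rule that draws each weight independently on the basis of its own conditional probability, there is a rapidly mixing target on which the marginals stay wrong by a constant for exponentially many sweeps. If uniform weights are instead conditioned to encode a spanning tree, herded Gibbs is unbiased and obeys a Hoeffding inequality at every sample size. Its mean squared error is then $O(Nt^2\min\{T,2^N\}/T^2)$, where $t$ is the uniform mixing time of Gibbs. A target-dependent form of this bound matches a lower bound for all unbiased samplers, up to a factor $O(Nt^2)$.

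## 1 Introduction

Herding [16] replaces independent coin tosses by a deterministic sequence whose frequencies converge faster. Bornn, Chen, de Freitas, Eskelin, Fang and Welling [2] applied it to the full conditionals of a Gibbs sampler. For fully connected models they proved that the resulting algorithm, *herded Gibbs*, has error at most $\lambda/T$ after a short burn-in. This holds for any admissible initial weights.

For a positive distribution on $N$ bits, however, their constant satisfies $\lambda\ge 2N2^N$. The guarantee says nothing until there are more samples than states. Ordinary Gibbs is accurate after a modest multiple of its mixing time, whatever the number of states; see for example [6]. It is therefore natural to ask whether herding preserves the guarantee that Gibbs already had.

Related work does not decide this. Herded Gibbs is a form of rotor walk [2], and the $O(1/T)$ bounds of Holroyd and Propp [8] for such walks have constants that are sums over the whole state space. Yamashita and Suzuki [18] study the effect of sharing weights. Shiraga et al. [15] obtain bounds in terms of mixing times, but for many tokens moving in parallel. The recent self-avoiding sampler of Ding and Anantharam [5] has almost sure bounds that hold for sufficiently large $T$.

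We show that the answer is decided by the initial weights. The obvious choices, such as zero, the midpoint of the admissible interval, or independent uniform values, can all make herded Gibbs exponentially slower than Gibbs. A single global constraint on the weights removes this failure for every target. It also reduces the constant in the $O(1/T)$ rate, for a given test function, from order $tN2^N$ to order $t\sqrt{N}\,2^{N/2}$ in root mean square.

The constraint is classical. Spanning trees describe the recurrent states of a rotor walk [14, 7] and the last exits of a Markov chain [1], and our stationarity statement adapts these facts. Chan [3] used spanning forests to bound expected visit counts of rotor walks. Chan, Greco, Levine and Li [4] proved an invariance principle from such initial states, under assumptions that exclude deterministic rotors. Poghosyan and Priezzhev [13] studied the deterministic fluctuations on a torus numerically. To our knowledge, the bounds below are the first variance and concentration bounds for a single herded or rotor trajectory that are governed by the mixing time and have no factor proportional to the number of states.

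## 2 Herded Gibbs with Spanning Tree Weights

Let $\pi$ be a distribution on $\{0,1\}^N$, $N\ge2$, with support $\mathcal X_+$. Variables are updated in the order $1,\dots,N$, and one pass is a *sweep*. We assume that the sweep kernel $\mathcal T$ of ordinary Gibbs is irreducible on $\mathcal X_+$. The graph is fully connected throughout.

A *context* is a pair $v=(i,x_{-i})$ with $x\in\mathcal X_+$. Let $V$ be the set of contexts, let $V_i$ be those with index $i$, and put $p_v=\pi(X_i=1\mid x_{-i})$. Writing a bit $b$ of positive conditional probability in position $i$ gives a configuration $x(v,b)$. The next context is $v^b=(i+1,\,x(v,b)_{-(i+1)})$, with indices modulo $N$.

Herded Gibbs keeps a weight $w_v\in(p_v-1,p_v]$ for every context. We shift it to $u_v=w_v-p_v+1\in(0,1]$. A *state* $(v,u)$ consists of the current context and all the weights. The **herded step** $\Theta$ is

$$b=\mathbb I[u_v>1-p_v],\qquad u_v\leftarrow u_v+p_v-b,\qquad v\leftarrow v^b. \tag{1}$$

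After this step, the updated weight is at most its conditional probability exactly when $b=1$. So the bit $\xi_z=\mathbb I[u_z\le p_z]$ records the latest output of context $z$. We draw an *arrow* from each $z$ to $z^{\xi_z}$.

Ordinary Gibbs can be described in the same terms. The **random step** replaces $u_v$ by a fresh uniform number and follows the new arrow out of $v$.

Call $(v,u)$ *recurrent* if the arrows lead from every context to $v$. Equivalently, the arrows of the other contexts form a spanning tree rooted at $v$. Any run is in a recurrent state once it has used every context, because the arrows are then last exits. We propose to start in such a state. Let $\nu$ be the uniform distribution (counting measure times Lebesgue measure, normalized) on the recurrent states with $v\in V_1$. Algorithm 1 samples $\nu$ by Wilson's method [17].

> **Algorithm 1: Herded Gibbs with spanning tree weights.**
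>
> **Input:** $T$.
>
> Step 1: Draw $X^{(0)}\sim\pi$. Mark the context $v=(1,X^{(0)}_{-1})$ and draw $u_v$ uniformly.
>
> Step 2: While some context $z$ is unmarked, take random steps from $z$ until a marked context is reached. Then mark the path of arrows from $z$ to that context.
>
> Step 3: Starting from $(v,u)$, take $NT$ herded steps.
>
> **Output:** the configurations $X^{(1)},\dots,X^{(T)}$ at the ends of the sweeps.

Step 3 is the algorithm of [2] without modification. Only the initialization is different.

## 3 Analysis

Our bounds depend on the target through two quantities.

**Definition 1.** The *uniform mixing time* $t$ is the least integer $m\ge1$ such that $|\mathcal T^m(x,y)/\pi(y)-1|\le\frac12$ for all $x,y\in\mathcal X_+$. The *effective number of states* at sample size $T$ is

$$R(T)=\sum_x\min\{1,T\pi(x)\}.$$

We have $1\le R(T)\le\min\{T,2^N\}$. Up to a constant factor, $R(T)$ is the expected number of distinct values among $T$ independent draws from $\pi$. If $\mathcal T$ has Dobrushin coefficient $\eta<1$, as assumed in [2], then $t\le m$ whenever $\eta^m\le\frac12\min_{\mathcal X_+}\pi$.

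Let $P_T^{(\tau)}$ be the empirical distribution of $X^{(\tau+1)},\dots,X^{(\tau+T)}$, and let $P_T=P_T^{(0)}$. We write $\mu f$ for the mean of $f$ under $\mu$, and $d_v(\cdot)=\frac12\|\cdot\|_1$.

We begin with the usual initializations. A *local rule* is a family $(\lambda_p)_{p\in[0,1]}$ of distributions on $(0,1]$. It draws the weights independently, with $u_v\sim\lambda_{p_v}$. Point masses are allowed. For a single variable, every such rule gives error at most $1/T$. For many variables, every such rule fails.

**Theorem 1.** *For every local rule there are $c>0$ and targets $\pi_N$ on $\{0,1\}^N$, with $\eta\le\frac12$ and $t\le N+1$, for which the following holds. Fix any starting configuration in the support and any burn-in $\tau\le e^{cN}$. With probability tending to one as $N\to\infty$,*

$$\max_i\big|P_T^{(\tau)}(X_i=1)-\pi_N(X_i=1)\big|\ge\tfrac1{10}\qquad\text{for all } N\le T\le e^{cN}.$$

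On these targets, ordinary Gibbs has mean squared error $O(1/T)$ uniformly in $N$. Our main result shows that spanning tree weights rule out such a separation.

**Theorem 2.** *Start herded Gibbs from $\nu$. Then $(X^{(k)})_{k\ge1}$ is stationary and each $X^{(k)}$ has law $\pi$. There are absolute constants $C,c>0$ such that, for every target, every $f:\mathcal X_+\to[0,1]$, and all $T\ge1$, $\tau\ge0$ and $\varepsilon>0$,*

$$\mathbb E\big(P_T^{(\tau)}f-\pi f\big)^2\le C\,Nt^2\,\frac{R(T)}{T^2}, \tag{2}$$

$$\mathbb P\big(|P_T^{(\tau)}f-\pi f|\ge\varepsilon\big)\le2\exp\Big(-\frac{c\,\varepsilon^2T}{Nt^2}\Big), \tag{3}$$

$$\mathbb E\,d_v\big(P_T^{(\tau)}-\pi\big)\le C\sqrt N\,t\,\frac{R(T)}T. \tag{4}$$

The only randomness here is in the initial state. The exact draw in Step 1 can be avoided. If we fix $X^{(0)}=x$, conditioning shows that (3) holds with the prefactor $2/\pi(x)$, and the algorithm then uses only the full conditionals.

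The table compares bounds on the root mean squared error for a positive target, omitting absolute constants.

| Method | Bound |
|---|---|
| Ordinary Gibbs | $\sqrt{t/T}$ |
| Herded Gibbs, any weights, by [2] | $\lambda/T$, where $\lambda\ge2N2^N$ |
| Herded Gibbs, any weights, by the argument of [8] | $tN2^N/T$ |
| Herded Gibbs, spanning tree weights | $t\sqrt N\,\min\{1/\sqrt T,\ 2^{N/2}/T\}$ |

No other sampler with equally weighted outputs can improve the dependence on $R(T)$.

**Theorem 3.** *For every target and every $T$, at least $T/24$ of the sample sizes $s\in\{1,\dots,T\}$ have both of the following properties.*

1. *The empirical distribution $P$ of any $s$ configurations satisfies $d_v(P-\pi)\ge(R(s)-1)/(48s)$.*
2. *If the $s$ configurations are random and $\mathbb EP=\pi$, then some $f:\mathcal X_+\to\{0,1\}$ satisfies $\mathbb E(Pf-\pi f)^2\ge(R(s)-1)/(192s^2)$.*

The proofs are in the appendices. For Theorem 2, we first write the accumulated error, up to a boundary term, as the decrease $M$ of a linear function $\Psi$ of the weights. This is the potential argument of [8]. The function $\Psi$ has exponentially many terms, which is the source of the exponential constant. Under $\nu$, however, its initial and final values have the same law, and therefore

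$$\mathbb EM^2=2\operatorname{Cov}(M,\Psi).$$

It now suffices to show that a short run reveals little about $\Psi$.

The run reads few weights, but the tree constraint makes the weights dependent. We therefore represent them as the last random numbers used by an ordinary Gibbs chain that has been running since time $-\infty$. We cut the past of this chain into conditionally independent pieces. Reading one weight opens at most one piece, and the pieces have an effective length of order $t$. This gives (2). The same estimate under an exponential tilt gives (3).

## 4 Examples

### 4.1 Parity Model

Call $X_1$ the *lock* and $(X_2,\dots,X_N)$ the *register*, with $N\ge3$. Let $\pi$ be uniform on

$$\{x:\ x_1=0\ \text{ or }\ x_2+\dots+x_N\text{ is even}\}. \tag{5}$$

Then $\pi(X_1=1)=\frac13$. The lock is a fair coin when the register is even, and is forced to $0$ when the register is odd. In a *free* sweep ($X_1=0$), all register bits are fair coins. In a *locked* sweep ($X_1=1$), the register cannot change.

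A herded fair coin alternates. With independent uniform weights, an even register seen for the first time therefore produces one locked sweep with probability $\frac12$, and none otherwise. For exponentially long, each free sweep produces a new register. There is thus one locked sweep for every four free sweeps, and herded Gibbs reports $\frac15$ in place of $\frac13$.

Under $\nu$, an arrow with $\xi=1$ at a lock context would close a cycle through the frozen register. This is forbidden except at the root. Every other even register therefore produces exactly one locked sweep whenever it is reached, which restores the value $\frac13$. By (2), the error is $O(N^{3/2}/\sqrt T)$ for all $T$.

### 4.2 Two-Variable Model

Consider the model of [2] with $\pi(0,0)=\frac14-\epsilon$, $\pi(1,1)=\frac34-\epsilon$ and $\pi(0,1)=\pi(1,0)=\epsilon$. Here $R(T)\le4$. Under ordinary Gibbs, $X_2$ is a two-state chain with flip probabilities of order $\epsilon$, so $t=\Theta(1/\epsilon)$.

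Under $\nu$, the configuration after each step has law $\pi$ (Proposition 5). Hence $X_2$ changes in a given sweep with probability at most $4\epsilon$. For $T=\lfloor1/(32\epsilon)\rfloor$, all $T$ samples have $X_2=0$ with probability at least $\frac18$. The mean squared error is then bounded below by a constant, so the exponent of $t$ in (2) cannot be lowered.

### 4.3 Concentrated Targets

Suppose that the $j$-th largest probability is at most $Kj^{-\alpha}$, with $\alpha>1$. Splitting the sum at $j=T^{1/\alpha}$ gives $R(T)=O_{K,\alpha}(T^{1/\alpha})$. The root mean squared error is then

$$O_{K,\alpha}\big(t\sqrt N\,T^{-1+1/(2\alpha)}\big).$$

This is faster than the Monte Carlo rate, with no exponential factor in $N$ when $t$ is polynomial.

## 5 Conclusions and Future Work

The initial weights do not affect the asymptotic rate of herded Gibbs, but they decide whether it is accurate at moderate sample sizes. Local rules can be exponentially slower than Gibbs. Spanning tree weights keep the standard mean squared error guarantee of Gibbs up to a factor $O(Nt)$, and the bound improves as states begin to repeat. We do not know whether the factor $N$ in (2) is necessary.

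These results concern the number of samples, and they do not give a faster algorithm. Step 2 of Algorithm 1 costs $O(t)$ Gibbs updates per weight on average (Remark 6), but it fills the whole table. It would be useful to generate each weight only when it is first needed. Variables with more than two values are another direction. Sparse graphs with shared weights are outside our argument, since one weight there does not determine one arrow.

## A Proof of Theorem 1

*Proof.* We use the parity model (5). From any configuration, a Gibbs sweep is free with probability at least $\frac12$, and it then ends with a uniform register. Hence $\eta\le\frac12$. Every state has mass $1/(3\cdot2^{N-2})$, so $t\le N+1$.

Every context is either *forced*, with $p_v\in\{0,1\}$, or *fair*, with $p_v=\frac12$. A forced context outputs its forced value whatever its weight. A fair context alternates, and its first output is $1$ with probability $r=\lambda_{1/2}((\frac12,1])$, independently of the other contexts. Complementing all bits of the target replaces $r$ by $1-r$, so we may assume $r\le\frac12$. All the sweeps in the statement are among the first $T_0=\lfloor2e^{cN}\rfloor$.

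*Case $r=0$.* Let $x$ be the output of a free sweep among the first $T_0$. Let $n_i$ count the sweeps among the first $T_0$ whose first $i$ bits agree with $x$. For $i\ge2$, the sweeps counted by $n_{i-1}$ are exactly those that use a context of $V_i$ beginning with $x_1,\dots,x_{i-1}$. Each such context is fair and outputs $0,1,0,1,\dots$. Therefore $n_i\le n_{i-1}/2$ whenever $x_i=1$. Since $n_N\ge1$, the register of $x$ has at most $\log_2T_0$ ones.

The first sweep is free and locked sweeps copy the register, so this bound holds for every sample. Each register bit has mean $\frac12$ under $\pi$. Some marginal therefore has error at least $\frac12-(\log_2T_0)/(N-1)$. This exceeds $\frac1{10}$ for $c=\frac14$ and large $N$.

*Case $0<r\le\frac12$.* Define an auxiliary process that tosses a new Bernoulli$(r)$ coin at every use of a fair context, except that the lock is set to $0$ immediately after a locked sweep. It can be coupled to agree with herded Gibbs until it first tosses a coin for a context that has been used before.

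In the auxiliary process, let $\zeta_0$ be the initial register and $\zeta_m$ the register written by the $m$-th free sweep. The bits of $\zeta_1,\zeta_2,\dots$ are independent Bernoulli$(r)$ variables. A repeated toss can occur in two ways.

- At the lock, it requires $\zeta_m=\zeta_{m'}$ for some $0\le m'<m$.
- At register position $i$, it requires $1\le m'<m$ such that $\zeta_m,\zeta_{m'}$ agree before $i$ and $\zeta_{m-1},\zeta_{m'-1}$ agree after $i$.

Each requirement consists of at least $N-2$ independent coincidences, each of probability at most $1-r$. The coupling thus fails within $T_0$ sweeps with probability at most $N(T_0+1)^2(1-r)^{N-2}$. This tends to zero if $2c<-\log(1-r)$.

Let $I_m$ indicate that the $m$-th free sweep is followed by a locked one. For $m\ge1$ these variables are independent, with common mean

$$r\,\frac{1+(1-2r)^{N-1}}2\le r(1-r)\le\frac14 .$$

The time of the $m$-th free sweep is determined by earlier indicators. So the indicators of the free sweeps after time $\tau$ have the same joint law. By Hoeffding's inequality and a union bound, with probability tending to one, the first $D$ of them sum to at most $0.28D$ for every $D\ge(N-1)/2$.

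A window of $T\ge N$ sweeps contains $D\ge(T-1)/2$ free sweeps. On the event above, $T-D\le1+0.28D$ for every such window beginning at sweep $\tau+1$. Hence $P_T^{(\tau)}(X_1=1)\le0.22+1/N$, which is below $\frac13-\frac1{10}$ for large $N$. ∎

**Remark 4.** For independent uniform weights, the failure persists for positive targets. Give each forbidden state relative mass $\epsilon$. The fair contexts and the bound $\eta\le\frac12$ are unchanged. A formerly forced context outputs the other bit within $T_0$ uses with probability at most $T_0\epsilon$. So the run changes with probability at most $NT_0^2\epsilon$, which can be made negligible.

## B Proof of Theorem 2

We first express the error through a potential and prove stationarity. We then bound the covariance between the potential and any function of the run. The three inequalities follow from that bound.

### B.1 Notation

**Mixing.** For a kernel $\mathcal K$ with stationary law $\mu$, put $e_m(x,y)=\mathcal K^m(x,y)/\mu(y)-1$. The standard identities

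$$e_{m+m'}(x,y)=\sum_z\mu(z)\,e_m(x,z)\,e_{m'}(z,y),\qquad e_{m+1}(x,y)=\sum_z\mathcal K(x,z)\,e_m(z,y)$$

show that $\|e_m\|_\infty$ is submultiplicative and nonincreasing (see [11] for background).

**The potential.** Fix $f$, and put $\bar f=f-\pi f$ and $G=\sum_{k\ge0}\mathcal T^k\bar f$. Since $\mathcal T^t(x,\cdot)\ge\pi/2$, the oscillation (maximum minus minimum) of $\mathcal T^k\bar f$ at least halves every $t$ sweeps. So $G$ has oscillation at most $2t$.

Start ordinary Gibbs at context $v$, and let $g(v)$ be the expected value of $G$ at the end of the current sweep. Let $h(v,b)$ be the same expectation given that the first output is $b$. Put $a_v=h(v,1)-h(v,0)$ if $0<p_v<1$, and $a_v=0$ otherwise. Then $|a_v|\le2t$, the function $g$ has oscillation at most $2t$, and $h(v,b)-g(v)=a_v(b-p_v)$.

If $v\notin V_N$, then $h(v,b)=g(v^b)$. If $v\in V_N$ and $x=x(v,b)$, then $h(v,b)=G(x)$ and $g(v^b)=\mathcal TG(x)=G(x)-\bar f(x)$. Thus every possible step satisfies

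$$a_v(b-p_v)=g(v^b)-g(v)+\mathbb I[v\in V_N]\,\bar f(x(v,b)). \tag{6}$$

**The run.** Fix $T$. The *run* is the sequence of contexts and outputs $(v_s,b_s)_{0\le s<NT}$ of herded Gibbs. Define

$$\Psi(v,u)=\sum_{z\in V}a_zu_z,\qquad M=\Psi-\Psi\circ\Theta^{NT}.$$

By (1), $M=\sum_{s<NT}a_{v_s}(b_s-p_{v_s})$, so $M$ is a function of the run. Summing (6) gives

$$\big|\,T(P_Tf-\pi f)-M\,\big|\le2t. \tag{7}$$

The trivial estimate $|M|\le2t|V|$ yields the third row of the table in Section 3.

Let $J$ be one plus the number of distinct contexts in the run. Then $J\le n:=NT+1$.

**Tilted laws.** For real $\theta$, let $\mu_z^\theta$ be the law on $(0,1]$ with density proportional to $e^{\theta a_zu}$. Let $\nu_{\theta,i}$ be counting measure times $\prod_z\mu_z^\theta$, restricted to the recurrent states with $v\in V_i$ and normalized. These states have positive measure, because irreducibility of $\mathcal T$ makes every context reachable from every other. The law $\nu_\theta:=\nu_{\theta,1}$ has density proportional to $e^{\theta\Psi}$ with respect to $\nu=\nu_0$.

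The *$\theta$-random step* redraws $u_v$ from $\mu_v^\theta$ and follows the new arrow. Its output is $1$ with probability $p_v^\theta=\mu_v^\theta((0,p_v])$. The herded step always uses the original probabilities $p_v$.

### B.2 Stationarity

The following is the analogue of the results of [7] and [1] for real-valued weights.

**Proposition 5.** *The herded step maps $\nu_{0,i}$ to $\nu_{0,i+1}$, and the $\theta$-random step maps $\nu_{\theta,i}$ to $\nu_{\theta,i+1}$. If herded Gibbs starts from $\nu$, then $x(v_s,b_s)\sim\pi$ for every $s\ge0$.*

*Proof.* Each step first changes $u_v$ and then follows the arrow out of $v$.

Recurrence of $(v,u)$ does not depend on $u_v$. The herded step rotates $u_v$ by $p_v$ modulo one, which preserves Lebesgue measure. The $\theta$-random step resamples it from $\mu_v^\theta$. So the first operation preserves the relevant law.

For fixed $u$, the set of $v$ for which $(v,u)$ is recurrent is either empty or the unique cycle of arrows. Following an arrow permutes this cycle and takes $V_i$ to $V_{i+1}$. So the second operation maps $\nu_{\theta,i}$ to $\nu_{\theta,i+1}$.

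Take $\theta=0$. The context marginal of $\nu$ is invariant under ordinary Gibbs sweeps. By irreducibility it is the law of $(1,X_{-1})$ with $X\sim\pi$. Taking further random steps shows that the context marginal of $\nu_{0,i}$ is the law of $(i,X_{-i})$. Given the context $v$, the weight $u_v$ is uniform, so the herded output is Bernoulli$(p_v)$. This proves the last claim. ∎

Write $\rho(v)=\pi(X_{-i}=x_{-i})$ for $v=(i,x_{-i})$. Under $\nu$, the context $v$ is used $T\rho(v)$ times on average. Since $y\mapsto\min\{1,y\}$ is subadditive,

$$\mathbb EJ\le1+\sum_v\min\{1,T\rho(v)\}\le1+NR(T)\le2NR(T). \tag{8}$$

**Remark 6.** Wilson [17] proved that Step 2 of Algorithm 1 returns each tree rooted at $v$ with probability proportional to the product of its transition probabilities. Given the tree, the stored numbers are independent and uniform on their intervals. Together with Proposition 5, this shows that Steps 1 and 2 sample $\nu$.

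He also proved that the expected number of steps is the mean commute time between the root and a stationary vertex. Here a stationary context has law $\rho/N$. From any context, $N(t+2)$ random steps hit $z$ with probability at least $\rho(z)/2$. The expected cost is therefore at most $2(t+2)(|V|+N|V_1|)\le6(t+2)|V|$, where we used $|V_1|\le2|V_i|$.

### B.3 The Run Reveals Little about the Potential

Suppose that the initial state has law $\nu_\theta$, possibly on a larger probability space. Call a bounded random variable $H$ *$\beta$-tame* if

$$|\operatorname{Cov}(F,H)|\le2\beta\sqrt{\mathbb EF^2\;\mathbb EJ} \tag{9}$$

for every real function $F$ of the run, and

$$|\operatorname{Cov}(\mathbb I_A,H)|\le8\beta\,\mathbb P(A)\big(\sqrt{nL}+L\big),\qquad L=-\log\mathbb P(A), \tag{10}$$

for every event $A$ of positive probability determined by the run. The constants $\beta$ add when variables are added.

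**Proposition 7.** *If $|\theta|\le\theta_0:=1/(100Nt^2)$, then $\Psi$ is $300t$-tame under $\nu_\theta$.*

The proof needs the following lemma. It is a variant of the decision tree bound of O'Donnell and Servedio [12], in which unsuccessful queries are free.

**Lemma 8.** *Let $W_1,W_2,\dots$ be random elements, called boxes, that are independent given a $\sigma$-field $\mathcal G$. Let $H=\sum_mH_m$ be a finite sum in which $H_m$ is determined by $\mathcal G$ and $W_m$, $|H_m|\le\beta$, and $\mathbb E[H_m\mid\mathcal G]=0$.*

*Suppose that the run can be computed from $\mathcal G$ by an almost surely finite, adaptive sequence of tests. Each test asks whether a closed box lies in a specified set. If the answer is yes, the box is opened and its content is revealed. If at most $J$ boxes are opened, then $H$ is $\beta$-tame.*

*Proof.* Let $\mathcal F_i$ be generated by $\mathcal G$ and the results of the first $i$ tests. Given $\mathcal F_i$, the closed boxes remain independent, each conditioned on its own negative answers. The martingale $\mathbb E[H\mid\mathcal F_i]$ starts at zero, and its increment $\Delta_i$ comes only from the box being tested.

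Let $I_i$ indicate a positive answer, and put $q_i=\mathbb E[I_i\mid\mathcal F_{i-1}]$. After the procedure stops, set $I_i=\Delta_i=0$. The new conditional mean of the tested term lies in $[-\beta,\beta]$. On $\{I_i=0\}$ it equals an $\mathcal F_{i-1}$-measurable value. Bounding its variance by its mean squared distance from that value gives

$$|\Delta_i|\le2\beta,\qquad\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]\le4\beta^2q_i .$$

Let $\widehat H$ be the limit of the martingale. Since $\sum_iI_i\le J$, we have $\mathbb E\widehat H^2\le4\beta^2\,\mathbb EJ$. For every function $F$ of the run, $\operatorname{Cov}(F,H)=\mathbb E[F\widehat H]$. The Cauchy–Schwarz inequality gives (9).

Next let $|\lambda|\le1/(8\beta)$ and $\gamma=16\lambda^2\beta^2\le\frac14$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$\mathbb E\big[e^{\lambda\Delta_i-\gamma I_i}\mid\mathcal F_{i-1}\big]\le1-\gamma q_i+8\lambda^2\beta^2q_i+2\gamma^2q_i\le1 .$$

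Fatou's lemma and $\sum_iI_i\le n$ give $\mathbb Ee^{\lambda\widehat H}\le e^{\gamma n}$. By Jensen's inequality,

$$\lambda\,\mathbb E[\widehat H\mid A]\le L+16\lambda^2\beta^2n .$$

If $L>0$, choosing $\lambda=\pm\min\{1/(8\beta),\sqrt{L/n}/(4\beta)\}$ gives (10). If $L=0$, the covariance is zero. ∎

*Proof of Proposition 7.*

**Step 1: from weights to arrows.** Given $v_0$ and all the bits $\xi_z$, the weights are independent. Each has law $\mu_z^\theta$ conditioned on its own bit. Let $\bar u_z(b)$ be its mean given $\xi_z=b$. Apply Lemma 8 with the individual weights as boxes, opening each one when the run first needs it. This shows that $\sum_za_z(u_z-\bar u_z(\xi_z))$ is $2t$-tame.

The remainder of $\Psi$ is a constant minus $K/2$, where

$$K=\sum_za_z'\xi_z,\qquad a'_z=2a_z\big(\bar u_z(0)-\bar u_z(1)\big),$$

and $a_z'=0$ if $p_z\in\{0,1\}$. It suffices to show that $K$ is $542t$-tame.

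At $\theta=0$ we have $\bar u_z(0)-\bar u_z(1)=\frac{1+p_z}2-\frac{p_z}2=\frac12$. The $\theta$-derivatives of $\bar u_z(b)$ and $p_z^\theta$ are $a_z$ times covariances of $[0,1]$-valued variables, so they are at most $|a_z|/4$ in absolute value. Therefore

$$|a'_z-a_z|\le|\theta|a_z^2,\qquad|p_z^\theta-p_z|\le|\theta a_z|/4. \tag{11}$$

**Step 2: a random past.** By Proposition 5, there is a two-sided chain $(Y_s,u(s))_{s\in\mathbb Z}$ of $\theta$-random steps with law $\nu_\theta$ at all multiples of $N$. Start herded Gibbs from $(Y_0,u(0))$.

Let $U_s$ be the number drawn at step $s$ of this chain, and let $B_s$ be the output. The outputs of steps $(k-1)N,\dots,kN-1$, which make up sweep $k$, form a configuration $Z_k$. Then $(Z_k)$ is a stationary irreducible Markov chain on $\mathcal X_+$. Call its kernel $\mathcal T_\theta$ and its stationary law $\pi_\theta$. Almost surely every context is visited at a negative time, and

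$$u_z(0)=U_s\quad\text{for the largest }s<0\text{ with }Y_s=z. \tag{12}$$

This is the last-exit representation of [1]. Hutchcroft [9] similarly reads a spanning forest from separate pieces of trajectory.

The density of $\mu_z^\theta$ is within a factor $e^{2t|\theta|}$ of one. So $\mathcal T_\theta^{3t}$ is within a factor $e^{6Nt^2\theta_0}=e^{0.06}$ of $\mathcal T^{3t}$, entry by entry. Also $\mathcal T^{3t}(x,y)/\pi(y)\in[\frac78,\frac98]$. Two entries in one column of $\mathcal T_\theta^{3t}$ therefore have ratio at most $\frac97e^{0.12}<\frac32$. Since $\pi_\theta(y)$ is an average of the entries in column $y$, submultiplicativity shows that $\Gamma_m(x,y):=\mathcal T_\theta^m(x,y)/\pi_\theta(y)$ satisfies

$$|\Gamma_m(x,y)-1|\le2^{-j}\qquad\text{for }j\ge1,\ m\ge3jt. \tag{13}$$

**Step 3: from arrows to a sum over the past.** Let $K(s)$ and $\xi(s)$ be the values of $K$ and $\xi$ at time $s$. With $z=Y_s$,

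$$K(s+1)-K(s)=a_z'(B_s-p_z^\theta)-a_z'(\xi_z(s)-p_z^\theta).$$

Recurrence does not constrain the weight at the root. So, given $Y_s=z$ and all the other weights, the bit $\xi_z(s)$ is Bernoulli$(p_z^\theta)$. The weight $u_z(s)$ is then overwritten without being read. For $s<0$, the second term on the right is therefore uncorrelated with every function $F$ of the run.

Collect the first terms by sweeps, defining

$$\psi_k=\sum_{s=(k-1)N}^{kN-1}a'_{Y_s}(B_s-p^\theta_{Y_s})-g(Y_{kN})+g(Y_{(k-1)N}).$$

This is a fixed function $\psi(Z_{k-1},Z_k)$, and it has mean zero. With $a,p$ in place of $a',p^\theta$, it would equal $\bar f(Z_k)$ by (6). Hence (11) gives $|\psi_k|\le1+5Nt^2|\theta|\le2$. For every $k_0\ge1$,

$$\operatorname{Cov}(F,K(0))=\operatorname{Cov}\Big(F,\ g(Y_0)+\sum_{-k_0<k\le0}\psi_k\Big)+\operatorname{Cov}\big(F,\ K(-k_0N)-g(Y_{-k_0N})\big).$$

The last covariance tends to zero as $k_0\to\infty$. Indeed, its second argument is bounded uniformly in $k_0$. By (12), $F$ can be approximated in $L^1$ by bounded functions of finitely many recent sweeps. The state at time $-k_0N$ affects those sweeps only through $Z_{-k_0}$, whose influence vanishes by (13).

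The variable $g(Y_0)$ is $2t$-tame: center it and apply Lemma 8 with the whole initial state as a single box. It remains to show that $\sum_{-k_0<k\le0}\psi_k$ is $540t$-tame for every $k_0$.

**Step 4: decomposition by scale.** For $j\ge0$, put $\ell_j=3jt$ and

$$\phi_{k,j}=\mathbb E\big[\psi_k\ \big|\ Z_i:\ i\le k-1-\ell_j\ \text{ or }\ i\ge k+\ell_j\big].$$

Then $\phi_{k,0}=\psi_k$. For $j\ge1$, the Markov property shows that $\phi_{k,j}$ depends only on $x=Z_{k-1-\ell_j}$ and $y=Z_{k+\ell_j}$, and equals

$$\frac{\sum_{x',y'}\pi_\theta(x')\,\mathcal T_\theta(x',y')\,\psi(x',y')\,\Gamma_{\ell_j}(x,x')\,\Gamma_{\ell_j}(y',y)}{\Gamma_{2\ell_j+1}(x,y)} .$$

Since $\psi$ has mean zero, we may subtract one from the product of the two $\Gamma$ factors in the numerator. By (13), the numerator is then at most $2(2\cdot2^{-j}+4^{-j})\le5\cdot2^{-j}$ in absolute value. The denominator is at least $\frac12$. Thus $|\phi_{k,j}|\le10\cdot2^{-j}$ for all $j\ge0$, and

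$$\psi_k=\sum_{j\ge1}D_{k,j},\qquad D_{k,j}=\phi_{k,j-1}-\phi_{k,j},\qquad|D_{k,j}|\le30\cdot2^{-j}.$$

The variable $D_{k,j}$ depends only on the $Z_i$ with $i\in[k-1-\ell_j,\,k+\ell_j]$. It has conditional mean zero given the $Z_i$ outside the interior of this interval.

**Step 5: reading the weights from boxes.** Fix $j\ge1$, write $\ell=\ell_j$, and let $m$ range over one residue class modulo $3$. Let $\mathcal G$ be generated by the configurations $Z_{(m-1)\ell}$. Let box $W_m$ contain the pairs $(Y_s,U_s)$ of sweeps $(m-1)\ell+1,\dots,(m+2)\ell$. These boxes partition time, and they are independent given $\mathcal G$ by the Markov property. Put

$$H_m=\sum_{\substack{m\ell<k\le(m+1)\ell\\-k_0<k\le0}}D_{k,j}.$$

For each $k$ in this sum, $[k-1-\ell,k+\ell]\subseteq[(m-1)\ell,(m+2)\ell]$. By Step 4, $H_m$ is determined by $\mathcal G$ and $W_m$, has conditional mean zero given $\mathcal G$, and satisfies $|H_m|\le90\,j2^{-j}t$.

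To compute the run, first open the box containing step $-1$, which reveals $Y_0$. Then simulate herded Gibbs. Whenever the initial weight of a new context $z$ is needed, go through the boxes backward from time zero. Inspect the open boxes directly, and ask of each closed box whether it contains a visit to $z$. Stop at the first box that contains such a visit at a negative time. By (12), that box reveals $u_z(0)$.

Each new context opens at most one box, so at most $J$ boxes are opened. By Lemma 8, $\sum_mH_m$ is $90j2^{-j}t$-tame. Now sum over the three residue classes and over $j$. The series converges uniformly for fixed $k_0$, and the total constant is $270t\sum_{j\ge1}j2^{-j}=540t$. ∎

### B.4 Proof of Theorem 2

*Proof.* Stationarity and the law of $X^{(k)}$ follow from Proposition 5. We may therefore take $\tau=0$.

*Mean squared error.* Under $\nu$, the variables $\Psi$ and $\Psi-M$ have the same law. Comparing their first two moments gives $\mathbb EM=0$ and $\mathbb EM^2=2\operatorname{Cov}(M,\Psi)$. Since $M$ is a function of the run, Proposition 7 gives

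$$\mathbb EM^2\le1200\,t\sqrt{\mathbb EM^2\;\mathbb EJ}.$$

Hence $\mathbb EM^2\le(1200t)^2\,\mathbb EJ$. Together with (7) and (8), this proves (2).

*Concentration.* Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the initial law $\nu_\theta$. Invariance of $\nu$ gives an identity of Jarzynski's type [10]:

$$\mathbb E_\theta\,e^{-\theta M}=\frac{\mathbb E_0\,e^{\theta(\Psi-M)}}{\mathbb E_0\,e^{\theta\Psi}}=1. \tag{14}$$

Let $0<y\le T$, and suppose that $A=\{M\le-y\}$ has positive probability. Put $L(\theta)=-\log\mathbb P_\theta(A)$. By (14) and Markov's inequality, $L(\theta)\ge\theta y$ for $\theta\ge0$. By Proposition 7,

$$|L'(\theta)|=\frac{|\operatorname{Cov}_\theta(\mathbb I_A,\Psi)|}{\mathbb P_\theta(A)}\le2400\,t\big(\sqrt{nL(\theta)}+L(\theta)\big)\qquad(|\theta|\le\theta_0).$$

Take $\kappa=9600^2$, $\theta_1=y/(\kappa nt^2)$ and $\Lambda=\theta_1y$. Then $\theta_1\le\theta_0$, $\Lambda\le n$ and $L(\theta_1)\ge\Lambda$. Before the first point of $[0,\theta_1]$ at which $L\ge\Lambda$, we have

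$$|L'|\le4800\,t\sqrt{n\Lambda}=y/2 .$$

Thus $L(0)\ge\Lambda-\theta_1y/2=\Lambda/2$. Negative values of $\theta$ treat the event $\{M\ge y\}$ in the same way. We obtain

$$\mathbb P_0(|M|\ge y)\le2\exp\Big(-\frac{y^2}{2\kappa nt^2}\Big),\qquad0<y\le T .$$

If $4t/T\le\varepsilon\le1$, use (7), $y=\varepsilon T/2$ and $n\le2NT$. This gives (3) with $c=1/(16\kappa)$. If $\varepsilon>1$, the event in (3) is empty. In the remaining case $\varepsilon^2T/(Nt^2)\le2$, so the right side of (3) exceeds one.

*Total variation.* Put $\delta_x=T(P_T(x)-\pi(x))$, so that $\sum_x\delta_x=0$. Averaging over all $f:\mathcal X_+\to\{0,1\}$ gives

$$\operatorname{avg}_f\Big(\sum_xf(x)\delta_x\Big)^2=\frac14\sum_x\delta_x^2 . \tag{15}$$

By (2), $\sum_x\mathbb E\delta_x^2\le4CNt^2R(T)$. At most $R(T)$ states have $T\pi(x)>1$. By Cauchy–Schwarz, they contribute at most $2t\sqrt{CN}\,R(T)$ to $\sum_x\mathbb E|\delta_x|$. Every other state has $\mathbb E|\delta_x|\le2T\pi(x)$, so these states contribute at most $2R(T)$. Dividing by $2T$ and enlarging $C$ proves (4). ∎

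## C Proof of Theorem 3

*Proof.* Let $\|y\|$ be the distance from $y$ to the nearest integer. For $0<\alpha\le\frac12$, put $k=\min\{T,\lfloor1/(2\alpha)\rfloor\}$. Then $\|k\alpha\|=k\alpha\ge\frac14\min\{1,T\alpha\}$. Sum the inequality $\|k\alpha\|\le\|s\alpha\|+\|(s-k)\alpha\|$ over $s=1,\dots,T$. Each nonzero value of $|s-k|$ occurs at most twice, so

$$\frac1T\sum_{s=1}^T\|s\alpha\|\ge\frac{\|k\alpha\|}3\ge\frac1{12}\min\{1,T\alpha\}.$$

Put $E(s)=\sum_x\|s\pi(x)\|$ and $R'=\sum_x\min\{1,T\pi(x)\}$, with both sums over the states of mass at most $\frac12$. At most one state is omitted, so $R'\ge R(T)-1$. On $\{1,\dots,T\}$, the function $E$ is at most $R'$ and has average at least $R'/12$. Hence at least $T/24$ values of $s$ satisfy

$$E(s)\ge\frac{R'}{24}\ge\frac{R(s)-1}{24}.$$

Fix such an $s$. The counts $sP(x)$ are integers, so $2s\,d_v(P-\pi)\ge E(s)$. This proves the first claim.

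An integer-valued variable whose mean $y$ has fractional part $\alpha$ has variance at least $\alpha(1-\alpha)\ge\|y\|/2$. If $\mathbb EP=\pi$, the variances of the counts therefore sum to at least $E(s)/2$. By (15), some $f:\mathcal X_+\to\{0,1\}$ has $s^2\,\mathbb E(Pf-\pi f)^2\ge E(s)/8$. This proves the second claim. ∎
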